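# Anchored Views: Optimal Noise for Join Queries under Contextual Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual differential privacy, introduced by Sadia, Chen and Roy Chowdhury, compares only neighboring databases that agree on an authorization view. Their noise scale for join counts never exceeds residual sensitivity. We show that it can exceed the necessary noise by a factor of order $N^{m-1}$ on an $m$-way join over $N$ tuples. We remove this gap for *anchored* views, a class that contains their policy grammar and also admits joins, alternative permissions and opt-outs. For these views we give a polynomial-time mechanism that is instance-optimal against unbiased mechanisms, up to constant factors in error and privacy budget. We also prove a dichotomy. Under the randomized Exponential Time Hypothesis, a self-join-free conjunctive view admits such mechanisms for all join counts exactly when it passes a syntactic test.

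## 1 Introduction

An analyst at a hospital is usually entitled to see some of its records. A resident may read the charts of their own patients, and a researcher those of the patients in a study. When either asks for a hospital-wide count, noise is needed only to hide the remaining records.

Sadia, Chen and Roy Chowdhury [1] formalize this as *contextual differential privacy* (contextual DP). They compile a policy into a database view and require indistinguishability only between neighbors on which the view agrees. Their main theorem [1, Thm. 3] constructs *contextual residual sensitivity* (CRS), a valid noise scale that is at most the residual sensitivity (RS) of Dong and Yi [3].

That theorem does not say how close CRS is to the best noise scale, and it can be very far. Apart from setting aside wholly authorized relations, CRS consults the policy for the first edit only. Its rules also treat one relation at a time, although compiled policies join several.

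**Discounting join results by access cost.** Under a join policy, one tuple may become editable only after others have been edited. A join result should therefore contribute little noise if many edits are needed before it can be switched on or off. We estimate this number of edits by a linear program and discount each join result accordingly.

**Our contributions.**

- **An instance-optimal mechanism.** For anchored views, *discounted residual sensitivity* is computable in polynomial time and is optimal up to constant factors in its value and its smoothing parameter (Theorem 1, Corollary 1). On the grammar of [1], nothing is lost in the smoothing parameter.
- **The exact optimum.** For anchored views, the smallest smooth bound that is at least 1 is computable in polynomial time for each fixed smoothing parameter. The exponent's dependence on that parameter is conditionally tight (Theorem 2).
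- **A dichotomy.** Every self-join-free conjunctive view is either anchored or conditionally hard. In the hard case, no efficient noise scale comes within $N^{1-\eta}$ of the optimum, and no efficient mechanism of any kind comes within a constant (Theorem 3).

## 2 Background

**Databases and queries.** Values are rational numbers, and public relations are fixed finite tables. A database $D$ is a finite set of *facts*, the tuples of the private relations. Let $N$ count all tuples, private and public. A *filter* is a Boolean combination of public atoms and comparisons ($=$, $<$) between variables and constants.

A *join counting query* $q$ is a conjunction of $m\ge1$ private atoms, some public atoms, and a filter over the variables of these atoms. Self-joins are allowed. A *match* $h$ is an assignment satisfying the public atoms and the filter. It sends the $j$-th private atom to a fact $h_j$. We put
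$$W(h)=\{h_1,\dots,h_m\},\qquad q(D)=|\{h: W(h)\subseteq D\}|.$$
The query and the view are fixed, and $C$ denotes constants depending only on them. As usual, our algorithms treat real arithmetic and noise sampling as primitive operations.

**Contextual DP.** Fix a context, and let $V$ be its authorization view. Tuple identifiers are ordinary columns. We write $D\sim D'$ if the databases differ by inserting or deleting one fact and $V(D)=V(D')$. A mechanism $\mathcal M$ is $\varepsilon$-*contextual DP* if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]$ for all $D\sim D'$ and all events $O$. Its error is $\mathrm{Err}(\mathcal M,D)=\mathbb E|\mathcal M(D)-q(D)|$. It is *unbiased* if $\mathbb E\,\mathcal M(D)=q(D)$ for all $D$.

**Smooth bounds.** Let $d$ be the path distance of $\sim$. Define contextual local and smooth sensitivity by
$$\mathrm{CLS}(D)=\max_{D'\sim D}|q(D)-q(D')|,\qquad \mathrm{CSS}_\beta(D)=\sup_I e^{-\beta d(D,I)}\,\mathrm{CLS}(I),$$
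where an empty maximum is 0. A function $S$ is a $\beta$-*smooth bound* if $S\ge \mathrm{CLS}$ and $S(D)\le e^\beta S(D')$ whenever $D\sim D'$.

**Key properties.** We use two results of Nissim, Raskhodnikova and Smith [2], which hold for any symmetric neighbor relation.

- **(P1)** $\mathrm{CSS}_\beta$ is the pointwise smallest $\beta$-smooth bound.
- **(P2)** If $S$ is an $(\varepsilon/10)$-smooth bound and $\xi$ has density proportional to $1/(1+z^4)$, then $q(D)+10S(D)\xi/\varepsilon$ is $\varepsilon$-contextual DP. It is unbiased, with error at most $10S(D)/\varepsilon$.

**Complexity assumption.** The Exponential Time Hypothesis (ETH) implies that there is $c>0$ for which neither 3SAT with $n$ clauses nor Vertex Cover with $n$ vertices is solvable in time $O(2^{cn})$ [9]. Randomized ETH implies the same for bounded-error algorithms.

## 3 Problem Statement

**Motivating Scenario.** A resident $r$ may read a diagnosis if they treat the patient or belong to the patient's care team, unless the patient has opted out:
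$$\begin{aligned}
\mathsf{Auth}(p,x)&\leftarrow \mathsf{Visit}(p,x),\ \mathsf{Care}(p),\ \mathsf{Open}(p)\\
\mathsf{Care}(p)&\leftarrow \mathsf{Treats}(r,p)\\
\mathsf{Care}(p)&\leftarrow \mathsf{Assigned}(g,p),\ \mathsf{Member}(r,g)\\
\mathsf{Open}(p)&\leftarrow \neg\,\mathsf{OptOut}(p).
\end{aligned}$$
The sensitivity rules of [1] cover a smaller language, which we call the *per-relation grammar*. For each relation $R$, it reveals nothing, all of $R$, a selection, a projection, or a projection of a selection. For such views, [1] shows that CRS is a $\beta$-smooth bound with $\mathrm{CRS}\le\mathrm{RS}$. By (P1), the natural target is $\mathrm{CSS}_\beta$.

> *For which authorization views can optimal noise be attained in polynomial time?*

## 4 Optimal Noise under Contextual DP

### 4.1 Anchored Views

A *lookup* $L(\bar x)$ is a finite union of rules with head $L(\bar x)$, where $\bar x$ lists distinct variables. Each body is a conjunction of private atoms, negated private atoms, public atoms and a filter.

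**Definition 1 (Anchored view).** Take a family of lookups in which every private relation that appears

1. appears in only one lookup $L(\bar x)$,
2. is always negated or never negated, and
3. carries all of $\bar x$, in the same columns at every occurrence.

An *anchored view* is a finite list of joins of these lookups, each with a filter and without projection. Lookups may be reused. Replacing each lookup in a join by one of its rules gives an *unfolded rule*. We require every variable of an unfolded rule to occur in a non-negated atom outside the filters. The *width* $\ell\ge1$ bounds the number of private atoms, negated or not, in an unfolded rule.

**Examples.** The view $\mathsf{Auth}$ is anchored when the staff roster $\mathsf{Member}$ is public. Every projection-free join is anchored, with each relation serving as its own lookup. Every view in the per-relation grammar is anchored too, because a projection of a selection is a lookup.

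Keys on unprojected relations are also covered. Append to $V$ the self-join that lists violations of the key. It is empty on legal databases, so their neighbors are legal.

### 4.2 Discounted Residual Sensitivity

A *goal* is a pair $(t,W)$, where $W$ is a set of at most $m$ facts and $t\in W$. Relative to $D$, a database $I$ *meets* the goal if $W\subseteq I$ and $V(I)=V(I-t)=V(D)$. The *access distance* $\rho(D;t,W)$ is the least $d(D,I)$ over such $I$, or $\infty$ if there is none.

Access distance can encode vertex cover, so we replace it by a linear-programming relaxation $\tau$, constructed in App. A.1. It changes by at most 1 between neighbors and satisfies $\tau\le\rho\le \ell\tau+m(\ell+1)$.

**Definition 2 (Discounted residual sensitivity).** For $i\in A\subseteq[m]$ and facts $F=(f_j)_{j\in A}$, let $H(D,A,F)$ be the set of matches with $h_j=f_j$ for $j\in A$ and $h_j\in D$ for $j\notin A$. With $\lambda=2m/\beta$, define
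$$T_{i,A}(D)=\max_F\sum_{h\in H(D,A,F)}e^{-\frac\beta2\tau(D;\,h_i,W(h))},$$
$$\mathrm{DRS}_\beta(D)=e^{\beta/2}\sum_{i=1}^m\ \sum_{A\ni i}\lambda^{|A|-1}\,T_{i,A}(D).$$

Without the discount, $T_{i,A}$ is a maximum boundary multiplicity in the sense of [3].

**Theorem 1 (Discounted residual sensitivity).** *Let $V$ be anchored, $q$ a join counting query, and $0<\beta\le1$. Then $\mathrm{DRS}_\beta$ is a $\beta$-smooth bound, computable in time polynomial in $N$ and independent of $\beta$. For every $D$,*
$$\mathrm{CSS}_\beta(D)\le \mathrm{DRS}_\beta(D)\le C\beta^{-(2m-1)}\,\mathrm{CSS}_{\beta/(4\ell)}(D).$$
*If $V$ is in the per-relation grammar, possibly with keys on unprojected relations, then $\mathrm{DRS}_\beta\le C\beta^{-(m-1)}\mathrm{CSS}_1\le C\beta^{-(m-1)}\mathrm{CSS}_\beta$.*

The guarantee extends to competitors that do not use smooth bounds at all.

**Corollary 1 (Instance optimality).** *Let $V$ be anchored and $0<\varepsilon\le1$. Let $\mathcal M$ be the $\varepsilon$-contextual DP mechanism (P2) with $S=\mathrm{DRS}_{\varepsilon/10}$. For every unbiased $\varepsilon/(40\ell)$-contextual DP mechanism $\mathcal M'$ and every $D$,*
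$$\mathrm{Err}(\mathcal M,D)\le C\varepsilon^{-2m}\,\mathrm{Err}(\mathcal M',D).$$
*In the per-relation case, $\mathcal M'$ may use the full budget $\varepsilon$, and the factor is $C\varepsilon^{-m}$.*

**Corollary 2 (Value changes).** *Let $V$ be anchored, and suppose that neighbors may also replace one fact by another. Then $3\,\mathrm{DRS}_{\beta/2}$ is a $\beta$-smooth bound for this larger relation. It is at most $C\beta^{-(2m-1)}$ times that relation's $\mathrm{CSS}_{\beta/(8\ell)}$.*

The proofs are in App. A.2.

### 4.3 Computing the Optimum Exactly

With more time, both losses in Theorem 1 disappear.

**Theorem 2 (Exact computation).** *For every anchored $V$, join counting query $q$ and $0<\beta\le1$, the $\beta$-smooth bound $\max\{1,\mathrm{CSS}_\beta\}$ is computable in time $(N/\beta)^{O(1/\beta)}$. Under ETH, there are such $V$ and $q$ for which time $f(\beta)N^{o(1/\beta)}$ is impossible for every function $f$.*

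The proof is in App. A.3.

### 4.4 A Dichotomy for Conjunctive Views

A *self-join-free conjunctive view* is a projection of a conjunction of atoms over distinct private relations. The atoms may contain constants. Variables that are projected away are *hidden*. Consider the following test.

> **(★)** If an output variable $x$ and a hidden variable $y$ share an atom, then every atom containing $y$ contains $x$.

**Theorem 3 (Dichotomy).** *Let $V$ be a self-join-free conjunctive view. If (★) holds, then $V$ is anchored. Otherwise there is a self-join-free join counting query $q$, over the relations of $V$ and one more private relation, such that the following hold for all constants $\beta,\beta',\varepsilon>0$ and $0<\eta<1$.*

*(a) Under ETH, no algorithm running in time $2^{(\log N)^{2-\eta}}$ always outputs a number $S$ with*
$$\mathrm{CSS}_\beta(D)\le S\le N^{1-\eta}\big(1+\mathrm{CSS}_{\beta'}(D)\big).$$

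*(b) Under randomized ETH, no $\varepsilon$-contextual DP mechanism with that running time, biased or not, has error $o(\log N)\cdot(1+\mathrm{CSS}_{\beta'}(D))$ on all $D$.*

The proof is in App. A.4. By (P1) and (P2), every budget $\varepsilon'$ admits an unbiased mechanism with error $O(\mathrm{CSS}_{\varepsilon'/10})$. So when (★) fails, (b) excludes an efficient mechanism as in Corollary 1, whatever the constants.

Part (a) is nearly tight in both parameters. The query in the proof has $\mathrm{CSS}_\beta=O(N)$, and exhaustive search to depth $O(\log N)$ computes $\max\{1,\mathrm{CSS}_\beta\}$ in time $2^{O(\log^2N)}$.

**Example.** The care-team condition in the running policy of [1] has the form
$$V(p,x)\leftarrow \mathsf{Visit}(p,x),\ \mathsf{Assigned}(g,p),\ \mathsf{Member}(r,g).$$
It fails (★) at $p$ and $g$, so it is hard when all three relations are private. Publishing the roster makes it anchored.

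## 5 Evaluation

Our comparison with CRS is analytical, and we report no experiments. The minimum of two smooth bounds is a smooth bound. Wherever CRS applies, one can therefore use $\min\{\mathrm{DRS},\mathrm{CRS}\}$ and keep both guarantees. The improvement can be polynomial in $N$.

**Proposition 1 (Gap of CRS).** *Let $\mathrm{RS}^\circ$ be residual sensitivity with the wholly authorized relations declared public. Then $\mathrm{CRS}\ge e^{-\beta}\mathrm{RS}^\circ$. For fixed $m\ge2$ and $\beta\le1$, there are a query, a selection view and databases on which $\mathrm{CRS}=\Omega(N^{m-1})$ and $\mathrm{DRS}_\beta=O(1)$.*

The proof is in App. A.2.

**Scope.** Forbidding some edit types or adding integrity constraints only removes neighbors, so our bounds remain valid in those settings. We do not prove optimality for change-only neighbors, for keys on projected relations, or for foreign keys between private relations. Theorem 3 assumes no integrity constraints. We have not optimized the powers of $\beta$ and $\varepsilon$.

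## 6 Related Work

**DP for joins.** Dong and Yi introduced RS [3] and proved it neighborhood-optimal for full conjunctive queries under standard DP [4]. Definition 2 builds on their expansion over subsets of atoms. In their setting every private tuple is editable at once, so access distances are bounded and no discount is needed.

**Policy-aware DP.** The closest work is [1], from which we take the privacy definition. Blowfish [7] shows that global sensitivity under general public constraints is NP-hard to compute. DP4SQL [8] derives sensitivity bounds from table- and column-level policies. We know of no earlier instance-optimal mechanism for neighbors that preserve a join view, and no earlier classification of such views.

**Techniques.** Blocki et al. [6] used a linear program as a smooth distance estimator for node privacy. We use one such estimator per join result. The comparison with unbiased mechanisms follows Asi and Duchi [5]. We also use Hochbaum's rounding [13], branching in the style of representative families [14], the set-cover gadget of Lund and Yannakakis [11], and grouping to obtain logarithmic-size solutions, as in [12]. The pattern excluded by (★) also obstructs fast view maintenance [15].

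## 7 Conclusion

For anchored views, contextual DP admits efficient mechanisms with instance-optimal error, up to constants in error and budget. Under randomized ETH, no other self-join-free conjunctive view admits them for all join counts. A classification that includes self-joins, public atoms and negation remains open.

## Ethical Considerations

This work uses no personal data. Its noise reductions rely on the view being correct. An edit that changes the view is not directly protected by contextual DP, so custodians should audit a view before calibrating noise to it.

## A Appendix: Proofs

### A.1 Access Distance in Anchored Views

**Setup.** Fix an anchored $V$ and a database $D$, and let $\mathcal C=\{I:V(I)=V(D)\}$. A fact is *negative* if its relation occurs negated in $V$, and *positive* otherwise. It is *active* in $I$ if it is positive and present, or negative and absent. A set of facts is active if all its members are.

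The *slice* $(L,\bar a)$ contains the facts of $L$'s private relations that carry $\bar a$ in the columns for $\bar x$. Distinct slices share no facts. A *support* of the slice is the set of private facts in an instantiation of a rule of $L$ that has $\bar x=\bar a$ and satisfies the public atoms and the filter. By Definition 1, supports lie inside their slice, and $\bar a\in L(I)$ exactly when some support is active in $I$.

A *potential output* is an assignment to the variables of one of the joins of $V$ that satisfies its filter. Since the joins have no projection, a potential output determines the slices it uses. A slice and its facts are *pinned* if some output in $V(D)$ uses the slice. All other facts are *free*.

A *conflict* is formed by taking a potential output outside $V(D)$ and uniting one support from each unpinned slice it uses. It consists of at most $\ell$ free facts. Pinned slices and conflicts depend on $D$ only through $V(D)$.

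**Enumeration.** Call a value *known* if it occurs in $D$, a public table, $q$, $V$, or the goal under consideration. Order-preserving bijections of $\mathbb Q$ that fix the known values preserve all our definitions. Hence objects described by $s$ values can be enumerated *up to symmetry* in time $(sN)^{O(s)}$, by placing $s$ new points in each interval of unknown values.

The conflicts whose positive facts lie in a given finite set $X$ can be listed in time polynomial in $N+|X|$. Indeed, complete such a conflict with supports active in $D$ for the pinned slices. The result instantiates an unfolded rule whose positive facts lie in $D\cup X$. Every variable therefore takes a value from $D$, $X$ or a public table.

Call a flip of one fact *safe* if it activates a pinned fact or deactivates a free fact. Each fact has exactly one safe direction.

**Lemma 1 (Structure).** *A database $I$ lies in $\mathcal C$ if and only if (i) every pinned slice has an active support and (ii) no conflict is active. Consequently, safe flips preserve membership in $\mathcal C$, and $d(I,J)=|I\triangle J|$ for $I,J\in\mathcal C$.*

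*Proof.* Condition (i) is equivalent to $V(D)\subseteq V(I)$. Given (i), a potential output outside $V(D)$ belongs to $V(I)$ exactly when each of its unpinned slices has an active support. So (ii) is then equivalent to $V(I)\subseteq V(D)$. Safe flips preserve both conditions.

Given $I,J\in\mathcal C$, apply to $I$ those flips in $I\triangle J$ that are safe from $I$. The remaining facts of $I\triangle J$ can be flipped safely from $J$, which leads to the same database. The two paths stay in $\mathcal C$ and have total length $|I\triangle J|$. No path is shorter. ∎

**The estimator.** For a goal $(t,W)$, let $W^+$ consist of $t$ and the positive facts of $W$. Let $W^-$ consist of $t$ and the negative facts of $W$. The goal is *blocked* if some pinned slice has no support disjoint from $W^-$. For a blocked goal, put $\tau(D;t,W)=\infty$. Otherwise let $\tau(D;t,W)$ be the minimum of $\sum_f z_f$ over $z\ge0$ subject to
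$$\sum_{f\in K\setminus W^+}z_f\ge1\quad\text{for every conflict $K$ such that $K\setminus W^+$ is active in $D$.}$$
The value is $\infty$ if this program is infeasible.

**Lemma 2 (Distance estimate).** *The value $\tau$ is computable in polynomial time. Moreover, $\tau(D';t,W)\le\tau(D;t,W)+1$ for $D\sim D'$, and $\tau\le\rho\le\ell\tau+m(\ell+1)$.*

*Proof.* **Computation.** Only the at most $m$ pinned slices meeting $W$ can block the goal, and we enumerate their supports up to symmetry. The conflicts in the program have all their positive facts in $D\cup W$, so we can list them.

**Neighbors.** Being blocked depends only on $V(D)$ and the goal. Let $D\triangle D'=\{f\}$. Each constraint for $D'$ either contains $z_f$ or is also a constraint for $D$. Adding 1 to $z_f$ thus turns a solution for $D$ into one for $D'$.

**Lower bound on $\rho$.** Let $I$ meet the goal. In one of $I$ and $I-t$, all of $W^-$ is inactive, so by (i) the goal is not blocked. In the other, all of $W^+$ is active. By (ii), every conflict therefore has a fact outside $W^+$ that is inactive in $I$. For a conflict in the program, this fact lies in $D\triangle I$. So the indicator of $D\triangle I$ is feasible, and $\tau\le\rho$.

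**Upper bound on $\rho$.** Let $\tau<\infty$ and let $z$ be optimal, so that $z$ vanishes on facts occurring in no constraint. Form $I$ from $D$ in three steps.

1. Deactivate every $f$ with $z_f\ge1/\ell$.
2. In each pinned slice meeting $W$, activate a support disjoint from $W^-$.
3. Insert the missing facts of $W$.

This takes at most $\ell\tau+m\ell+m$ flips. Step 3 and a subsequent deletion of $t$ activate only facts of $W^+$ and deactivate only facts of $W^-$. They therefore undo nothing from steps 1 and 2. Pinned slices that miss $W$ are untouched, so (i) holds in both $I$ and $I-t$.

Suppose a conflict $K$ were active in either database. Then $K\setminus W^+$ would be active in $D$ and untouched by step 1. But its constraint has at most $\ell$ terms, so one of them is at least $1/\ell$, a contradiction. Hence $I$ meets the goal, and Lemma 1 bounds its distance. ∎

### A.2 Discounted Residual Sensitivity

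We prove Theorem 1 through three lemmas. Write $\omega_D(i,h)=e^{-\frac\beta2\tau(D;h_i,W(h))}$.

**Lemma 3 (Soundness).** $\mathrm{CLS}(D)\le\mathrm{DRS}_\beta(D)$.

*Proof.* Let $I\sim I-t$ with $D\in\{I,I-t\}$. The difference $q(I)-q(I-t)$ counts the matches with $t\in W(h)\subseteq I$. For such a match, put $A=\{j:h_j=t\}$ and $i=\min A$. Then $h\in H(D,A,(t,\dots,t))$.

Since $I$ meets $(t,W(h))$, we have $\tau\le\rho\le1$, and so $e^{\beta/2}\omega_D(i,h)\ge1$. The difference is thus at most $e^{\beta/2}\sum_{A\neq\emptyset}T_{\min A,A}(D)$. As $\lambda\ge1$, this is at most $\mathrm{DRS}_\beta(D)$. ∎

**Lemma 4 (Smoothness).** *If $D\sim D'$, then $\mathrm{DRS}_\beta(D')\le e^\beta\,\mathrm{DRS}_\beta(D)$.*

*Proof.* Let $D\triangle D'=\{f\}$. For $h\in H(D',A,F)$, put $A'=A\cup\{j:h_j\notin D\}$. Then $h\in H(D,A',F')$, where $F'$ extends $F$ by $f$ at each index of $A'\setminus A$. By Lemma 2, $\omega_{D'}\le e^{\beta/2}\omega_D$. Therefore
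$$T_{i,A}(D')\le e^{\beta/2}\sum_{A'\supseteq A}T_{i,A'}(D).$$
Multiply by $\lambda^{|A|-1}$ and sum over $A\ni i$. The coefficient of $T_{i,A'}(D)$ becomes $e^{\beta/2}(1+\lambda)^{|A'|-1}$. This is at most $e^\beta\lambda^{|A'|-1}$, because $(1+1/\lambda)^{m}\le e^{\beta/2}$. ∎

Different matches may need incompatible edits, so they need not be accessible at the same database. The next lemma shows that a few databases account for all of them. Let $\Lambda_k=\max\{\mathrm{CLS}(I):d(D,I)\le k\}$.

**Lemma 5 (Covering).** *Fix $i\in A$ and $F$, and put $t=f_i$. At most $(k+1)^{m-1}\Lambda_k$ matches $h\in H(D,A,F)$ satisfy $\rho(D;t,W(h))\le k$.*

*Proof.* For $Z\subseteq D\setminus\{t\}$, let $H_Z$ consist of those of these matches with $Z\subseteq W(h)$. It is empty if $|Z|=m$, since $W(h)$ also contains $t$. For $|Z|<m$, we show by downward induction that $|H_Z|\le(k+1)^{m-1-|Z|}\Lambda_k$.

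Suppose $h^0\in H_Z$, and choose $I$ within distance $k$ of $D$ that meets $(t,W(h^0))$. Then $I$ contains $Z$ and the facts of $F$. At most $q(I)-q(I-t)\le\Lambda_k$ members of $H_Z$ have $W(h)\subseteq I$. Every other member uses a fact of $D\setminus I$. That set has at most $k$ elements and is disjoint from $Z\cup\{t\}$. Thus
$$|H_Z|\le\Lambda_k+\sum_{f\in D\setminus I}|H_{Z+f}|\le(k+1)^{m-1-|Z|}\Lambda_k.$$
Take $Z=\emptyset$. ∎

**Proof of Theorem 1.** By Lemmas 3 and 4, DRS is a $\beta$-smooth bound, and (P1) gives the first inequality. To compute it, enumerate $F$ up to symmetry, list $H(D,A,F)$, and evaluate $\tau$ for each match. This takes polynomial time independent of $\beta$.

Put $\beta'=\beta/(4\ell)$ and $b=m(\ell+1)$. By Lemma 2, a match with $\rho=k$ has weight at most $e^{-2\beta'(k-b)}$, and a match with $\rho=\infty$ has weight 0. Also $\Lambda_k\le e^{\beta'k}\mathrm{CSS}_{\beta'}(D)$. Lemma 5 gives
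$$T_{i,A}(D)\le e^{2\beta'b}\sum_{k\ge0}(k+1)^{m-1}e^{-\beta'k}\,\mathrm{CSS}_{\beta'}(D)\le C\beta^{-m}\,\mathrm{CSS}_{\beta'}(D).$$
The factors $\lambda^{|A|-1}$ contribute at most $(2m/\beta)^{m-1}$, which proves the second inequality.

Now let $V$ be in the per-relation grammar, with $p$ keys that $D$ satisfies. Each conflict is a single fact or a pair violating a key. No conflict is active in $D$, so every conflict in the program meets $W^+$. If the program is feasible, each constraint therefore concerns one fact of $D$ that shares a key value with a fact of $W$. There are at most $mp$ such facts.

Hence every finite $\tau$ is at most $mp$, and every finite $\rho$ is at most $r=\ell mp+b$. Lemma 5 now gives $T_{i,A}(D)\le(r+1)^{m-1}e^r\,\mathrm{CSS}_1(D)$, which proves the last claim. ∎

**Proof of Corollary 1.** Let $\mathcal M'$ be unbiased and $\varepsilon'$-contextual DP, and let $d(D,I)\le k$. Applying the privacy inequality along a path gives
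$$|q(I)-q(D)|\le\mathbb E|\mathcal M'(I)-q(D)|\le e^{\varepsilon'k}\,\mathrm{Err}(\mathcal M',D).$$
Using this for $I$ and for each neighbor of $I$ yields $\mathrm{CSS}_{\varepsilon'}(D)\le(1+e^{\varepsilon'})\,\mathrm{Err}(\mathcal M',D)$. Combine this with (P2) and Theorem 1. In the per-relation case, use $\mathrm{CSS}_1\le\mathrm{CSS}_\varepsilon$. ∎

**Proof of Corollary 2.** By Lemma 1, a view-preserving replacement from $I$ to $I'$ factors as $I\sim J\sim I'$. So $S=\mathrm{DRS}_{\beta/2}$ changes by a factor of at most $e^\beta$, and
$$|q(I)-q(I')|\le S(I)+S(J)\le(1+e^{\beta/2})S(I)\le3S(I).$$
Adding neighbors cannot decrease CSS, so Theorem 1 gives the upper bound. ∎

**Proof of Proposition 1.** Both CRS and $\mathrm{RS}^\circ$ maximize over $k$ the product of $e^{-\beta k}$ and a distance-$k$ envelope, capped at global sensitivity. In the definition in [1], the two envelopes coincide for every $k\ge1$, and the cap for CRS is no smaller. The envelope of $\mathrm{RS}^\circ$ is nondecreasing in $k$, so its term for $k=0$ is at most $e^\beta$ times its term for $k=1$. This proves the first claim.

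Take $q=R_1(x,y_1)\bowtie\dots\bowtie R_m(x,y_m)$, and authorize $\sigma_{x=0}(R_j)$ for each $j$. Let each relation hold $N/m$ tuples, all with $x=0$. Then $\mathrm{RS}^\circ\ge(N/m)^{m-1}$. Only facts with $x\ne0$ can be edited, so $\Lambda_k\le k^{m-1}$ and $\mathrm{CSS}_1=O(1)$. Apply Theorem 1. ∎

### A.3 Exact Computation

**Proof of Theorem 2.** For a fact $t$ and a finite set of facts $Z\not\ni t$, the two *states* of $(t,Z)$ are $(D\triangle Z)+t$ and $(D\triangle Z)-t$. The pair is *feasible* if both states lie in $\mathcal C$. Let $\mu(t,Z)$ count the matches with $t\in W(h)\subseteq(D\triangle Z)+t$. By Lemma 1,
$$\mathrm{CSS}_\beta(D)=\sup_{(t,Z)\text{ feasible}}e^{-\beta|Z|}\mu(t,Z).$$
Since $\mu\le(N+|Z|+1)^{O(1)}$, a value of at least 1 forces $|Z|\le k_0$ for some $k_0=O(\beta^{-1}\log(N/\beta))$. Suppose $\mathrm{CSS}_\beta(D)>1$. The supremum is then attained, and we fix an optimal $(t,Z)$.

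**Few flips are removable.** Call $f\in Z$ *removable* if $(t,Z-f)$ is feasible. Optimality gives $\mu(t,Z-f)\le e^{-\beta}\mu(t,Z)$. So $f$ occurs in at least a fraction $1-e^{-\beta}\ge\beta/2$ of the counted matches. Each match uses at most $m$ facts, so at most $r=2m/\beta$ facts are removable. Every flip in $Z$ that is unsafe from $D$ is removable, since undoing it is safe.

**Few flips are pinned.** Suppose a pinned slice contains neither $t$ nor a removable fact. Then $Z$ only activates facts in it, and a support active in $D$ stays active. Any fact of $Z$ in this slice would thus be removable, so there is none. Hence $Z$ meets at most $r+1$ pinned slices.

In each of them, choose a support that is active in the state where $t$ is inactive. It is active in both states, so the facts of $Z$ in the slice but outside the support are removable. Therefore the set $Z_0$ of facts of $Z$ that are removable or pinned has size at most $r+\ell(r+1)$. All flips in $Z\setminus Z_0$ are safe flips of free facts.

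**Algorithm.** Enumerate up to symmetry all pairs $(t,Y)$ with $t\notin Y$ and $|Y|\le r+\ell(r+1)$. From each pair, search as follows.

1. If $(t,Y)$ is feasible, record its value and stop.
2. Otherwise, if $|Y|<k_0$ and some conflict is active in one of the two states, choose one such conflict $K$. Recurse on $Y+f$ for each $f\in K\setminus(Y+t)$.

Return the maximum of 1 and the recorded values. There are $(N/\beta)^{O(1/\beta)}$ starting pairs. Each search has branching at most $\ell$ and depth at most $k_0$, which gives the stated time.

Only feasible pairs are recorded, so the output is never too large. By symmetry, we may assume that $(t,Z_0)$ is a starting pair. Suppose $Z_0\subseteq Y\subseteq Z$ and $(t,Y)$ is infeasible. Since $Y$ and $Z$ agree on pinned facts, (i) holds, so some conflict is active. The chosen conflict is inactive in the corresponding state of $(t,Z)$, so it contains a fact of $Z\setminus Y$.

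Some branch therefore reaches a feasible $Y$ with $Z_0\subseteq Y\subseteq Z$. If $f\in Z\setminus Y$, then $Z-f$ arises from $Y$ by safe flips. This makes $f$ removable and puts it in $Z_0$, a contradiction. So $Y=Z$, and the optimum is recorded.

**Lower bound.** Take
$$V(z,x,y)\leftarrow \mathsf{Gate}(z),A(x),E(x,y),A(y),\qquad q=\mathsf{Gate}(z)\bowtie P(z,w).$$
Given an $n$-vertex graph with vertex cover number $v$, store its vertices in $A$ and its edges in $E$. Leave $\mathsf{Gate}$ empty, and put $B=\lceil e^{\beta n}+1/\beta\rceil$ facts $(0,w)$ in $P$. The view is empty.

After deleting a minimum cover from $A$, we may insert $\mathsf{Gate}(0)$, which changes $q$ by $B$. Conversely, any $I\in\mathcal C$ with $q(I)>0$ has a gate fact, and so lacks at least $v$ of the original facts of $A$ and $E$. Hence $\Lambda_k=0$ for $k<v$, and $\Lambda_k\le B+k-v$ for $k\ge v$. As $B\ge1/\beta$, we obtain $\mathrm{CSS}_\beta(D)=Be^{-\beta v}\ge1$, which determines $v$.

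For fixed $\beta$ we have $N=O(e^{\beta n})$. Taking $\beta$ small, time $f(\beta)N^{o(1/\beta)}$ would solve Vertex Cover in time $O(2^{cn})$ for every $c>0$. ∎

### A.4 The Dichotomy

We use the following consequence of the theorem of Moshkovitz and Raz [10]. For every constant $\theta>0$, a 3CNF formula with $n$ clauses reduces in polynomial time to a Label Cover instance of size $n^{1+o(1)}$ with constant-size alphabets $\Sigma_1,\Sigma_2$. The instance is a bipartite multigraph with a partial map $\pi_e:\Sigma_1\to\Sigma_2$ on each edge $e$, and labels $(a,b)$ satisfy $e$ if $\pi_e(a)=b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\theta$ of the edges.

**Lemma 6 (Short covers).** *Fix an integer $G\ge1$. In time $2^{n^{1/2+o(1)}}$, 3SAT with $n$ clauses reduces to the following problem. The input is an integer $\kappa=n^{1/2+o(1)}$ and a family $\mathcal F$ covering a set $U$, with $|U|,|\mathcal F|\le2^{o(\kappa)}$. The task is to decide whether the cover number is at most $\kappa$ (YES) or greater than $G\kappa$ (NO).*

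*Proof.* Take $\theta<1/(4G^2)$, and let $E$ be the edge set. By taking disjoint copies, assume $|E|\ge n$. Make $\deg(v)$ copies of each vertex $v$, for a total of $2|E|$. There is one *basic set* for each pair of a copy and a label.

The elements of $U$ are the tuples $(e,u',v',z)$, where $e=(u,v)$ is an edge, $u'$ and $v'$ are copies of its endpoints, and $z\in\{0,1\}^{\Sigma_2}$. Such an element lies in the set $(u',a)$ if $\pi_e(a)$ is defined and $z_{\pi_e(a)}=1$. It lies in $(v',b)$ if $z_b=0$. A labeling that satisfies every edge gives a cover by $2|E|$ basic sets. In particular, if the basic sets do not cover $U$, we may reject the formula.

Suppose at most $4G|E|$ basic sets cover $U$. For each $(e,u',v')$, the labels chosen at $u'$ and $v'$ include a pair satisfying $e$. Otherwise, taking $z$ to be the indicator of the labels at $v'$ gives an uncovered element.

For each vertex $v$, take the copy with the shortest list of chosen labels, and let $l_v$ be its length. The average of $l_u+l_v$ over edges is at most $4G$. Independent uniform labels from these lists satisfy $(u,v)$ with probability at least $1/(l_ul_v)\ge4/(l_u+l_v)^2$. By convexity, the expected satisfied fraction is at least $1/(4G^2)>\theta$. So the formula is satisfiable.

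Finally, put $g=\lceil\sqrt{|E|}/\log|E|\rceil$ and $\kappa=\lceil2|E|/g\rceil$. Let $\mathcal F$ consist of all unions of at most $g$ basic sets. Then $\log|\mathcal F|=O(\sqrt{|E|})=o(\kappa)$, and $|U|$ is polynomial in $|E|$. A satisfiable formula gives a cover of size at most $\kappa$. A cover of size at most $G\kappa$ gives one by at most $G\kappa g\le4G|E|$ basic sets. ∎

**Proof of Theorem 3.** Suppose (★) holds. Connect two atoms when they share a hidden variable. By (★), adjacent atoms have the same output variables, and so do all atoms of a component. Each component is therefore a lookup satisfying Definition 1, and $V$ is the projection-free join of these lookups.

Now suppose (★) fails. There are an output variable $x$, a hidden variable $y$, an atom $R$ containing both, and an atom $R'$ containing $y$ but not $x$. Let $X$ be the set of atoms containing $x$, and let $\bar v$ list their variables. Let $q$ be the join of $X$ with $P(\bar v,w)$, where $P$ and $w$ are new.

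**Construction.** Take $(U,\mathcal F,\kappa)$ from Lemma 6, with $G$ a large constant, and put $B=\lceil e^{\beta'G\kappa}\rceil$. Encode elements and sets as values. Add a new set name $s_0$ that contains all of $U$, and new elements $u_1,\dots,u_\kappa\notin U$. Let $h_{u,s}$ send $x$ to $u$, $y$ to $s$, and all other variables of $V$ to 0. The database $D$ contains:

- the image under $h_{u,s}$ of every atom of $V$ except $R'$, for all $s\in\mathcal F\cup\{s_0\}$ and $u\in s$;
- the single fact $h_{\cdot,s_0}(R')$, which does not depend on the value of $x$;
- the facts $P(h_{u_j,s_0}(\bar v),w)$ for $j\in[\kappa]$ and $w\in[B]$.

Then $N=B^{1+o(1)}$, $\log N=\Theta(\kappa)$ and $q(D)=0$. The view $V(D)$ has one tuple for each $u\in U$, with $x=u$ and all other entries 0. Call the set of facts $h_{u_j,s_0}(X)$ the $j$-th *target*.

Each $P$-fact lies in at most one match, and all matches through a given fact have the same value of $x$. Hence
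$$\mathrm{CLS}(I)\le B+k+1\quad\text{whenever $I$ has at most $k$ $P$-facts outside $D$.}\tag{1}$$

**YES instances.** Insert $h_{\cdot,s}(R')$ for each $s$ in a cover of size at most $\kappa$. Then delete $h_{\cdot,s_0}(R')$, and insert the targets one after another.

The view never changes along this path. Each $u\in U$ is derived first through $s_0$ and later through the cover. An output with $x=u_j$ would need its target $R$-fact together with an $R'$-fact with $y=s_0$, and these never coexist. All other output entries remain 0.

The insertion that completes the first target changes $q$ by $B$, so
$$\mathrm{CSS}_\beta(D)\ge Be^{-\beta(\kappa+|X|)}.\tag{2}$$
By construction and (1), the final database $D^*$ satisfies
$$d(D,D^*)\le(|X|+2)\kappa,\qquad q(D^*)=\kappa B,\qquad \mathrm{CSS}_{\beta'}(D^*)=O(B).\tag{3}$$

**NO instances.** We claim that if $V(I)=V(D)$ and $I$ contains the $j$-th target, then $|I\setminus D|>G\kappa$. For each $u\in U$, take an assignment $h$ with $h(x)=u$ that maps all atoms of $V$ into $I$. There are two cases.

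- Some atom of $X$ is mapped outside $D$. Choose any set of $\mathcal F$ containing $u$, and charge it to this new fact. The fact determines $u$.
- All atoms of $X$ are mapped into $D$. Since $V$ has no self-joins, $h$ agrees on $\bar v$ with $h_{u,s}$ for some $s\ni u$. If $s=s_0$, resetting $h(x)$ to $u_j$ would give an output outside $V(D)$. So $s\in\mathcal F$. Choose $s$, and charge it to the new fact $h(R')$, which determines $s$.

The chosen sets cover $U$, and each fact of $I\setminus D$ is charged for at most one set. This proves the claim.

Thus no database within distance $G\kappa$ of $D$ contains a target, and in these databases only new $P$-facts contribute to $q$. So $\Lambda_k\le k+1$ for $k<G\kappa$. Together with (1), this gives
$$\mathrm{CSS}_{\beta'}(D)\le Be^{-\beta'G\kappa}+\max_{k\ge0}\,(k+1)e^{-\beta'k}=O(1).\tag{4}$$

**Part (a).** Take $G\ge4\beta/(\beta'\eta)$. For large $n$, (2) forces $S\ge B^{1-\eta/2}$ on YES instances, while (4) forces $S\le B^{1-\eta+o(1)}$ on NO instances. So $S$ decides the formula.

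**Part (b).** Take $G\ge3\varepsilon(|X|+2)/\beta'$, and let $\mathcal M$ be a mechanism with the stated error. On a YES instance, (3) gives $\mathrm{Err}(\mathcal M,D^*)=o(\kappa B)$. By Markov's inequality, $\Pr[\mathcal M(D^*)\ge\kappa B/2]\ge1/2$ for large $n$. Privacy along the path from $D$ to $D^*$ gives
$$\Pr[\mathcal M(D)\ge\kappa B/2]\ge\tfrac12e^{-\varepsilon(|X|+2)\kappa}\ge\tfrac12B^{-1/3}.$$
On a NO instance, (4) gives $\mathrm{Err}(\mathcal M,D)=o(\kappa)$, so the same event has probability $o(1/B)$. Run $\mathcal M(D)$ independently $\lceil\sqrt B\rceil$ times, and accept if the event ever occurs. This decides the formula with error probability $o(1)$.

In both parts, $\log N=n^{1/2+o(1)}$. The total running time is therefore $2^{n^{1-\eta/2+o(1)}}=2^{o(n)}$, contradicting ETH in (a) and randomized ETH in (b). ∎
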